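# The Price of Norm-Preserving Koopman Lifts: Sharp Bounds on the Conservatism of Generalized SVD Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown and King certify reduced models of nonlinear control systems through a linear surrogate whose lifted input has the same norm as the physical input. Their certificate contains the gain of this surrogate, and we determine how conservative that gain can be. Our benchmark is the worst gain compatible with the system's actuation directions. For linear dynamics driven by a homogeneous input nonlinearity, this is the true gain.

Assume exact closure in dimension $q$. If the actuation directions span the lifted space, the extremal-direction Generalized SVD (GSVD) has worst-case loss exactly $\sqrt{q(4^q-1)/3}$. The best calibration, which solves a convex problem, has worst-case loss $(1+o(1))\sqrt{q/(2\ln q)}$. If the minimal polynomial of the generator has degree $\mu$ and $q$ is unrestricted, the worst-case loss of the best calibration is exactly $\sqrt\mu$. The last two lower bounds hold for every $C^1$ state-inclusive lift defined near the equilibrium, of any dimension and with any closure residual, as long as the lifted input is treated as a free signal.

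## I. Introduction

### A. Certification via Calibration

The usefulness of a certificate depends on how close it is to the quantity it bounds. Brown and King [1] write a nonlinear system with exact Koopman closure as

$$
D\varphi(x)f(x,u)=A\varphi(x)+Bv(x,u),\qquad y=C\varphi(x),\qquad |v(x,u)|=|u|.
$$

Treating $v$ as a free input gives a linear time-invariant (LTI) surrogate $G^L$ with Hankel singular values $\nu_i$. Their Theorem 2 bounds the error of the order-$r$ truncation on an admissible input class $\mathcal U$:

$$
\|G-G_r\|_{H_\infty(\mathcal U)}\le 2\|G^L\|_{H_\infty}+2\sum_{i>r}\nu_i. \tag{1}
$$

The matrix $B$ describes an ellipsoid, called a *gain cage*, which encloses the normalized actuation vectors. Any orthogonal axes are allowed in [1], and a greedy extremal-direction choice is singled out as canonical. The authors remark that the tightness of (1) depends on how gain is divided between $B$ and $v$. We ask how much the canonical cage can lose, and how much of that loss a better cage or dictionary can recover.

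### B. The Koopman and GSVD Setting

The norm-preserving factorization was introduced in [2]. It was extended to neural networks in [3], where the coordinatewise static construction is observed to lose up to the square root of the output dimension.

Iacob, Tóth and Schoukens [4] derive Koopman forms whose input matrix depends on the state and input. Heeg and Worthmann [5] show that, under a controllability condition, an exact state-inclusive LTI lift driven by $u$ itself forces the system to be affine linear. Calibration avoids that obstruction by changing the input. Our results measure the cost of the change.

### C. The Ellipsoid Lineage: Tractability vs. Tightness

John's theorem [6] gives a cage that loses at most $\sqrt q$. Approximation by quadratic norms also yields converse theorems for quadratic storage functions of switching systems [8]. The best cage is equivalent to the common quadratic storage test [7] for a time-varying input matrix (Remark 1), so our bounds also give the worst-case conservatism of that test. To our knowledge, neither the improvement on $\sqrt q$ nor the matching lower bounds were known.

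Several ingredients are classical. The exponential example adapts Kahan's matrix for pivoted QR [9], and the same growth occurs for greedy reduced bases [10]. The upper bounds use Kiefer–Wolfowitz designs [11] and a Gaussian estimate of Dvoretzky–Rogers type [12]. The logarithm in our oscillator example is that of Salem and Zygmund [13]; compare also the $\sqrt{\log N}$ bound for maxima of $N$ Fourier multipliers in [14].

### D. The Contribution: Sharp Limits on Calibration

**Table I. Surrogate gain divided by the benchmark gain of Definition 2.**

| Cage | Upper bound | Matching lower bound |
|---|---|---|
| Extremal directions of [1] (spanning actuation) | $\sqrt{q(4^q-1)/3}$, Theorem 1 | Every $q$, Theorem 1 |
| Optimal, by dimension | $(1+o(1))\sqrt{q/(2\ln q)}$, Theorem 2 | $q\to\infty$, Theorem 3 |
| Optimal, by minimal polynomial | $\sqrt\mu$, Theorem 2 | Every $\mu$, Theorem 4 |

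The lower bounds have three further features.

1. **No dictionary removes them.** Theorems 3 and 4 apply to all calibrated lifts in the sense of Definition 4.
2. **They affect the Hankel singular values.** In Theorem 3 the true gain tends to zero, while every exact lift has at least $q/2$ Hankel singular values above $1/3$.
3. **They need no special dynamics.** With a suitable input nonlinearity, parallel copies of *any* stable observable single-output plant of order $\mu$ approach the loss $\sqrt\mu$.

## II. Background and Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L^2[0,\infty)$ norm, and $\|G\|$ for the induced $L^2$ gain from rest.

Consider an exact lift

$$
D\varphi(x)f(x,u)=A\varphi(x)+g(x,u),\qquad y=C\varphi(x),\qquad x\in\mathcal X .
$$

Here $A\in\mathbb R^{q\times q}$ is Hurwitz, $g\not\equiv0$, and $|g(x,u)|/|u|$ is bounded, with $g(x,0)=0$. Put $H(s)=C(sI-A)^{-1}$. The *actuation body* and its *directional gain* are

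$$
K=\overline{\operatorname{conv}}\{\pm g(x,u)/|u|:x\in\mathcal X,\ u\ne0\},\qquad h(\zeta)=\max_{b\in K}\langle b,\zeta\rangle .
$$

**Definition 1 (Cage).** A matrix $W\succ0$ is a *cage* if $b^\top W^{-1}b\le1$ on $K$, or equivalently if $W\succeq bb^\top$ on $K$. Set

$$
\Gamma(W)=\|HW^{1/2}\|_{H_\infty},\qquad \Gamma_{\rm opt}=\inf_{W\text{ a cage}}\Gamma(W).
$$

A cage gives the calibration $B=[W^{1/2}\ \ 0]$ by the support/kernel construction of [1], and then $\|G^L\|_{H_\infty}=\Gamma(W)$. The strict margin used in [1] costs a factor arbitrarily close to one.

**Definition 2 (Envelope gain).** The *envelope gain* $\gamma$ is the least constant such that $\|Cz\|_2\le\gamma\|\sigma\|_2$ whenever

$$
\dot z=Az+\sigma(t)b(t),\qquad z(0)=0,
$$

with $\sigma\in L^2$ scalar and $b(t)\in K$ measurable.

Every lifted trajectory has this form, and the envelope gain of the ellipsoid $\{b^\top W^{-1}b\le1\}$ is $\Gamma(W)$. Hence $\|G\|\le\gamma\le\Gamma_{\rm opt}$ on admissible inputs.

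**Definition 3 (Hammerstein systems).** A *Hammerstein system* has the form $\dot x=Ax+g(u)$, $y=Cx$, with $A$ Hurwitz, $g$ globally Lipschitz and $g(0)=0$. It is *homogeneous* if $g(\lambda u)=\lambda g(u)$ for all real $\lambda$.

With $\varphi(x)=x$ and bounded inputs, these systems belong to the class $\mathcal J$ of [1].

Every polytope $\operatorname{conv}\{\pm b_1,\dots,\pm b_N\}$ is the actuation body of a homogeneous system with two inputs. To obtain one, let $g$ on the unit circle run through $b_1,\dots,b_N,-b_1,\dots,-b_N$ at equally spaced angles. Interpolate linearly in the angle and extend homogeneously.

**Definition 4 (Calibrated lift).** A *calibrated lift* of a Hammerstein system is a $C^1$ map $\varphi$, of any finite dimension, with $\varphi(0)=0$ and $D\varphi(0)$ injective, such that

$$
D\varphi(x)(Ax+g(u))=F(\varphi(x))+\hat Bv(x,u),\qquad \hat C\varphi(x)=Cx,\qquad |v(x,u)|=|u|
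$$

for all $x$ near $0$ and all $u$. Its *surrogate gain* is the supremum of $\|\hat Cz\|_2/\|w\|_2$ over solutions of $\dot z=F(z)+\hat Bw$ with $z(0)=0$. The lift is *exact* if $F(z)=\hat Az$ with $\hat A$ Hurwitz.

State-inclusive lifts have $D\varphi(0)$ injective. Taking $F(z)=\hat Az+f_{\rm error}(z)$ covers approximate closure. Any valid small-gain bound on the gain from $w$ to $y$ is at least the surrogate gain.

## III. Results

### A. Preliminary Results: Duality, Dictionaries and Designs

We first express $\gamma$ through the adjoint system. We then reduce arbitrary lifts of a Hammerstein system to cages in its original coordinates.

**Lemma 1 (Adjoint formula).** For $\eta\in L^2$, let $\zeta_\eta(t)=\int_0^\infty e^{A^\top\tau}C^\top\eta(t+\tau)\,d\tau$. Then

$$
\gamma=\sup_{\eta\ne0}\frac{\|h(\zeta_\eta)\|_2}{\|\eta\|_2}.
$$

For a homogeneous Hammerstein system, $\|G\|=\gamma$, even if the input amplitude is restricted by any positive bound.

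*Proof.* Fubini's theorem gives $\int\langle\eta,Cz\rangle=\int\sigma\langle b,\zeta_\eta\rangle$. This is at most $\|\sigma\|_2\|h(\zeta_\eta)\|_2$, which proves one inequality.

For the other, partition $[0,T]$ into short intervals. On each, take $\sigma=h(\zeta_\eta)$ and a maximizer $b$ of $\langle b,\zeta_\eta\rangle$, both evaluated at the left endpoint. Put $\sigma=0$ after $T$. Since $\zeta_\eta$ is continuous, both $\int\sigma\langle b,\zeta_\eta\rangle$ and $\|\sigma\|_2^2$ tend to $\int_0^Th(\zeta_\eta)^2$ as the mesh shrinks. Now let $T\to\infty$.

In the homogeneous case, the maximizer can be taken as $g(\theta)$ with $|\theta|=1$. The physical input $u=\sigma\theta$ then produces the same trajectory, and it can be scaled down without changing the gain ratio. ∎

**Lemma 2 (Every lift contains a cage).** Consider a calibrated lift of a Hammerstein system whose actuation body spans $\mathbb R^q$. There is a cage $W$ such that:

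1. the surrogate gain is at least $\Gamma(W)$;
2. if the lift is exact, each Hankel singular value of its surrogate is at least the corresponding value of $HW^{1/2}$.

*Proof.* *Construction.* Setting $u=0$ gives $D\varphi(x)Ax=F(\varphi(x))$, and therefore $D\varphi(x)g(u)=\hat Bv(x,u)$. Put $L(x)=\hat B^\dagger D\varphi(x)$. Because the vectors $g(u)$ span $\mathbb R^q$,

$$
D\varphi(x)=\hat BL(x),\qquad |L(x)g(u)|=|\hat B^\dagger\hat Bv(x,u)|\le|u| .
$$

Thus $L(0)$ is injective, $W=(L(0)^\top L(0))^{-1}$ is a cage, and $V=L(0)W^{1/2}$ is an isometry.

*Gain.* Let $w_0$ be bounded and compactly supported. Solve $\dot x=Ax+\delta W^{1/2}w_0$ from rest, so that $\sup_t|x(t)|=O(\delta)$. Then $z=\varphi(x)$ solves $\dot z=F(z)+\hat Bw$ with $w=\delta L(x)W^{1/2}w_0$.

By continuity of $L$, we have $\|w\|_2=(1+o(1))\delta\|w_0\|_2$ as $\delta\to0$. The output $\hat Cz=Cx$ is the response of $HW^{1/2}$ to $\delta w_0$. Such inputs $w_0$ are dense in $L^2$, which proves the first claim.

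*Hankel singular values.* For an exact lift, first-order expansion at the origin gives $D\varphi(0)A=\hat AD\varphi(0)$ and $\hat CD\varphi(0)=C$. Hence

$$
\hat C(sI-\hat A)^{-1}\hat BV=H(s)W^{1/2}.
$$

Composing a Hankel operator with an isometry cannot increase its singular values. ∎

**Lemma 3 (Frequency design, after [11]).** Let $e(s)$ be a row of $\mu$ linearly independent, real, stable, strictly proper rational functions. After right multiplication by a real invertible matrix, there is a probability measure $\rho$ on $\mathbb R$ with

$$
|e(i\omega)|\le1\ \text{ for all }\omega,\qquad \int\operatorname{Re}\big(e(i\omega)^*e(i\omega)\big)\,d\rho=I/\mu. \tag{2}
$$

*Proof.* Let $M$ maximize the determinant over the convex hull of the matrices $\operatorname{Re}(e^*e)(i\omega)$, for $\omega\in\mathbb R\cup\{\infty\}$. This hull is compact, and $M\succ0$ by linear independence.

A measure $\rho$ representing $M$ has no mass at $\infty$, since removing that mass and renormalizing would increase the determinant. First-order optimality gives $eM^{-1}e^*\le\mu$ at every frequency. Multiply $e$ by $(\mu M)^{-1/2}$. ∎

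### B. Main Results Part 1: The Canonical Cage and the Optimal Cage

The construction of [1, Corollary 5 and Lemma 2] chooses $u_i$ to maximize $h$ over unit vectors orthogonal to $u_1,\dots,u_{i-1}$. Put $c_i=h(u_i)$, so that $c_1\ge\dots\ge c_q$. When $K$ spans $\mathbb R^q$, the resulting cage is

$$
W_{\rm ext}=\kappa^2\sum_ic_i^2u_iu_i^\top,\qquad \kappa^2=\max_{b\in K}\sum_i\frac{\langle b,u_i\rangle^2}{c_i^2}\le q .
$$

Let $P_i$ project onto $\operatorname{span}(u_i,\dots,u_q)$. Then $c_i=\max_{b\in K}|P_ib|$. Choosing $b_i\in K$ to attain $h(u_i)$ therefore gives

$$
\langle b_i,u_i\rangle=c_i,\qquad \langle b_i,u_j\rangle=0\ \ (j>i),\qquad |\langle b_i,u_j\rangle|\le c_j\ \ (j<i). \tag{3}
$$

These relations hold whether or not $K$ spans.

**Theorem 1 (Exact worst-case loss of the extremal-direction cage).** If $K$ spans $\mathbb R^q$, then

$$
\Gamma(W_{\rm ext})\le\sqrt{q(4^q-1)/3}\;\gamma .
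$$

For every $q$ the constant is best possible, even for homogeneous Hammerstein systems with two inputs, one output and a minimal surrogate.

*Proof.* *Step 1: Upper bound.* Fix $\zeta$ and put $a_i=c_i|\langle u_i,\zeta\rangle|$. By (3), $a_i\le h(\zeta)+\sum_{j<i}a_j$, so $a_i\le2^{i-1}h(\zeta)$. Hence

$$
\zeta^\top W_{\rm ext}\zeta=\kappa^2\sum_ia_i^2\le \frac{q(4^q-1)}3\,h(\zeta)^2 .
$$

Apply Lemma 1 to $K$ and to the ellipsoid defined by $W_{\rm ext}$.

*Step 2: A Kahan-type body.* Choose $\beta,\epsilon>0$ with $\beta^2+q\epsilon^2<1$. Set

$$
T=\operatorname{diag}(1,\epsilon,\dots,\epsilon^{q-1}),\qquad b_i=T\Big(e_i-\beta\sum_{j<i}e_j\Big),\qquad K=\operatorname{conv}\{\pm b_i\}.
$$

Project $b_k$ onto $\operatorname{span}(e_i,\dots,e_q)$. The result is zero for $k<i$ and equals $\epsilon^{i-1}e_i$ for $k=i$. For $k>i$ its norm is at most $\epsilon^{i-1}\sqrt{\beta^2+q\epsilon^2}<\epsilon^{i-1}$.

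By induction, the construction must select $u_i=\pm e_i$ and $c_i=\epsilon^{i-1}$. Testing on $b_q$ gives $\kappa^2\ge1+(q-1)\beta^2$.

*Step 3: Dynamics.* Take $A=-I$ and $C=(1,1+\beta,\dots,(1+\beta)^{q-1})T^{-1}$. Then $Cb_i=1$ for every $i$, so $\gamma=1$. On the other hand,

$$
\Gamma(W_{\rm ext})^2=\kappa^2\sum_{i=0}^{q-1}(1+\beta)^{2i}\longrightarrow \frac{q(4^q-1)}3\qquad(\beta\uparrow1).
$$

For minimality, perturb the diagonal entries of $A$ to be distinct. Every entry of $C$ is nonzero, so the pair becomes observable, and $B$ has full row rank. The cage is unchanged. Both gains vary continuously because $Ce^{At}$ varies continuously in $L^1$. ∎

Choosing the cage with the dynamics in view removes the exponential loss. For independent standard Gaussians $\xi_i$, define

$$
m_k=\mathbb E\max_{i\le k}\xi_i^2,\qquad \Lambda_q=\min_{0\le k<q}\left(\sqrt k+\sqrt{\frac{q-k}{m_{k+1}}}\right).
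$$

Since $m_1=1$, we have $\sqrt{q/m_q}\le\Lambda_q\le\sqrt q$. The standard asymptotic $m_k\sim2\ln k$, used with $k=\lfloor q/\ln^2q\rfloor$, gives

$$
\Lambda_q=(1+o(1))\sqrt{q/(2\ln q)} .
$$

**Theorem 2 (Loss of the optimal cage).** For every exact lift of dimension $q$ whose generator has minimal polynomial of degree $\mu$,

$$
\Gamma_{\rm opt}\le\min\{\sqrt\mu,\Lambda_q\}\,\gamma .
$$

*Proof.* Step 1 proves the first bound, and Steps 2–4 prove the second.

*Step 1: A frequency-weighted Gramian.* The strictly proper real rational functions with the minimal polynomial as denominator form a space of dimension $\mu$. Choose a basis satisfying (2), and write $H(s)=\sum_{l=1}^\mu e_l(s)C_l$ with real matrices $C_l$.

Let $Q=\sum_lC_l^\top C_l$. Cauchy–Schwarz gives $H(i\omega)^*H(i\omega)\preceq Q$. Holding $b\in K$ constant in Definition 2 gives $|H(i\omega)b|\le\gamma$. Therefore

$$
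b^\top Qb=\mu\int|H(i\omega)b|^2\,d\rho\le\mu\gamma^2 .
$$

Put $t_\delta=\max_{b\in K}b^\top(Q+\delta I)b$. Then $W=t_\delta(Q+\delta I)^{-1}$ is a cage with $\Gamma(W)^2\le t_\delta$. Let $\delta\downarrow0$.

*Step 2: Minimax.* Let $\mathcal S$ be the convex hull of the matrices $\operatorname{Re}(aa^*)$, where $a=H(i\omega)^*\eta$, $\eta$ is a complex unit vector, and $\omega\in\mathbb R\cup\{\infty\}$. Then $\Gamma(W)^2=\max_{S\in\mathcal S}\operatorname{tr}(SW)$.

The set $\mathcal S$ is compact and convex, the cages form a convex set, and the objective is bilinear. The minimax theorem [15] gives

$$
\Gamma_{\rm opt}^2=\sup_{S\in\mathcal S}\ \inf_{W\text{ a cage}}\operatorname{tr}(SW). \tag{4}
$$

*Step 3: Gaussian test signals.* We claim that, for a standard Gaussian vector $\xi$,

$$
\mathbb E\,h(S^{1/2}\xi)^2\le\gamma^2\qquad(S\in\mathcal S). \tag{5}
$$

Write $S=\sum_jp_j\operatorname{Re}(a_ja_j^*)$ with $a_j=H(i\omega_j)^*\eta_j$, finite frequencies $\omega_j$, and $\sum_jp_j\le1$. With independent standard Gaussians $\xi_j,\xi_j'$, set

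$$
\eta(t)=\sum_j\sqrt{p_j}\operatorname{Re}\big((\xi_j+i\xi_j')\eta_je^{i\omega_jt}\big).
$$

Then $\mathbb E|\eta(t)|^2\le1$. The adjoint response $\zeta(t)$ is the same sum with $a_j$ in place of $\eta_j$, so it is Gaussian with covariance $S$ at every time.

Truncating $\eta$ to $[0,T]$ changes the response on that interval to $\zeta(t)-e^{A^\top(T-t)}\zeta(T)$. Since $A$ is Hurwitz, Lemma 1 and the triangle inequality give

$$
\big(T\,\mathbb E\,h(S^{1/2}\xi)^2\big)^{1/2}\le\gamma\sqrt T+O(1).
$$

Letting $T\to\infty$ proves (5).

*Step 4: A cage of small trace.* By (4) and (5), it suffices to prove

$$
\inf_W\operatorname{tr}(SW)\le\Lambda_q^2\,\mathbb E\,h(S^{1/2}\xi)^2\qquad\text{for every }S\succeq0 .
$$

Replacing $S$ by $S+\delta I$ and passing to the limit, we may assume $S\succ0$. Replacing $K$ by $S^{1/2}K$, we may assume $S=I$. Put $\bar h^2=\mathbb E\,h(\xi)^2$ and run the extremal-direction construction in these coordinates.

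Let $\xi_i=\langle u_i,\xi\rangle$. By (3), $\langle b_i,\xi\rangle$ equals $c_i\xi_i$ plus a function of $\xi_1,\dots,\xi_{i-1}$. Among intervals of a given length, the centered one has the largest Gaussian measure. Successive conditioning therefore gives

$$
\mathbb P\big(h(\xi)\le t\big)\le\prod_{i\le k}\mathbb P(c_i|\xi_i|\le t)\le\mathbb P\Big(c_k\max_{i\le k}|\xi_i|\le t\Big).
$$

Thus $c_k^2m_k\le\bar h^2$ for every $k$. In particular, every $b\in K$ satisfies $|b|^2\le\bar h^2$ and $|P_{k+1}b|^2\le\bar h^2/m_{k+1}$.

Put $\alpha=\sqrt k$ and $\beta=\sqrt{(q-k)/m_{k+1}}$, and take

$$
W=\bar h^2(\alpha+\beta)\left(\frac{I-P_{k+1}}{\alpha}+\frac{P_{k+1}}{\beta\,m_{k+1}}\right),
$$

omitting the first term when $k=0$. Then $b^\top W^{-1}b\le1$ on $K$, and $\operatorname{tr}W=\bar h^2(\alpha+\beta)^2$. Minimize over $k$. ∎

**Remark 1 (Computation and quadratic storage).** By the bounded real lemma [7], $\Gamma_{\rm opt}^2$ is the infimum of $t$ subject to

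$$
\begin{bmatrix}AP+PA^\top+W&PC^\top\\ CP&-tI\end{bmatrix}\prec0,\qquad P\succ0,\qquad W\succeq bb^\top\ \ (b\in K).
$$

For a polytope with given vertices, this is a finite semidefinite program. Eliminating $W$ leaves $AP+PA^\top+t^{-1}PC^\top CP+bb^\top\prec0$ on $K$, which is the common quadratic storage test.

**Remark 2 (Large dictionaries).** The factor $\sqrt\mu$ does not depend on the size of the dictionary. For the drift $\dot x=-x$ in $\mathbb R^n$, lifted by all monomials of degrees $1$ through $k$, we have $q=\binom{n+k}{k}-1$ but $\mu=k$.

**Remark 3 (Why the benchmark is needed).** Theorems 1 and 2 allow state-dependent actuation, but $\gamma$ cannot then be replaced by $\|G\|$. The system $\dot x_1=-x_1+x_2u$, $\dot x_2=-x_2$, $y=x_1$ has zero gain from rest. Yet every cage that is valid on a neighborhood of the origin has positive gain. All our lower bounds use systems with $\|G\|\le\gamma$ and bound $\gamma$ from above, so they also hold against the true gain.

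### C. Main Results Part 2: Lower Bounds for Every Calibrated Lift

Both bounds in Theorem 2 are sharp, and by Lemma 2 they remain sharp when the dictionary is optimized. Put

$$
p=2\lceil\ln q\rceil,\qquad M_q=\big(pq\,(p-1)!!\big)^{2/p}.
$$

Since $(pq)^{2/p}\to e$ and $((p-1)!!)^{2/p}\sim p/e$, we have $M_q\sim2\ln q$.

**Theorem 3 (Sharpness in the dimension).** For every even $q$ and every $\varepsilon\in(0,1)$, there is a homogeneous Hammerstein system $G$ with $q$ states, two inputs and one output such that:

1. $\|G\|\le(1+\varepsilon)\sqrt{M_q/q}$;
2. every calibrated lift has surrogate gain at least $1-\varepsilon$;
3. every exact calibrated lift has $\nu_{r+1}\ge\frac{1-\varepsilon}{2}\sqrt{1-r/q}$ for $0\le r<q$.

The same conclusions hold for a single-input, single-output Hammerstein system whose nonlinearity is real-analytic but not homogeneous.

The construction is given in Section IV. For odd $q$, append one unobserved stable state driven by an additional input. This changes neither $\gamma$ nor $\Gamma_{\rm opt}$. With Theorem 2, it follows that over homogeneous Hammerstein systems with $q$ states and nonzero gain,

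$$
\sup_G\frac{\Gamma_{\rm opt}}{\|G\|}=(1+o(1))\sqrt{\frac{q}{2\ln q}} .
$$

**Theorem 4 (Sharpness for every single-output unit).** Let $(A_0,c)$ be any observable single-output pair of order $\mu$ with $A_0$ Hurwitz, and let $\varepsilon>0$. For all sufficiently large $n$, there is a two-input homogeneous Hammerstein system $G$ with

$$
A=I_n\otimes A_0,\qquad C=I_n\otimes c,\qquad \|G\|>0,
$$

for which every calibrated lift has surrogate gain at least $(1-\varepsilon)\sqrt\mu\,\|G\|$.

The minimal polynomial of this $A$ has degree $\mu$, so Theorem 2 is matched. The proof is in the Appendix.

The next corollary compares the Hankel singular values with the reduction error that can actually be achieved.

**Corollary 1 (Calibration can hide reducibility).** Let $G$ be a homogeneous Hammerstein system with $q$ states. Let $\mathcal E_r$ be the infimum of $\|G-\tilde G\|$ over homogeneous Hammerstein models $\tilde G$ with $r$ states. Then

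$$
\inf_{W\text{ a cage}}\nu_{r+1}(HW^{1/2})\le\Lambda_{q+r}\,\mathcal E_r .
$$

For every even $q$, there is such a system for which every exact calibrated lift has

$$
\nu_{r+1}\ge\tfrac13\sqrt{q/M_q}\;\mathcal E_r\quad\text{and}\quad \nu_{r+1}>\tfrac13\qquad(r\le q/2).
$$

In this range of $r$, both factors have order $\sqrt{q/\ln q}$.

*Proof.* The difference $G-\tilde G$ is a homogeneous Hammerstein system with $q+r$ states. Take a cage $W_e$ for it, and split the rows of $W_e^{1/2}$ into blocks $B_1$ and $B_2$. Then $B_1B_1^\top$ is a cage for $G$, and

$$
\Gamma(W_e)=\|HB_1-\tilde HB_2\|_{H_\infty}\ge\nu_{r+1}(HB_1).
$$

Here we use the fact that a stable LTI approximation of order at most $r$ has error at least $\nu_{r+1}$ [16]. Theorem 2 and Lemma 1 give the first claim.

For the second, the zero model gives $\mathcal E_r\le\|G\|$. Apply Theorem 3 with small $\varepsilon$, noting that $1/\sqrt8>1/3$. ∎

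## IV. Example: A Bank of Damped Oscillators

### A. Setup and Notation

Let $q=2d$ and identify $\mathbb R^q$ with $\mathbb C^d$, with inner product $\langle x,x'\rangle=\operatorname{Re}\sum_j\bar x_jx_j'$. Define

$$
n_j=(p+1)^j,\qquad J=\operatorname{diag}(in_1,\dots,in_d),\qquad b(\theta)=d^{-1/2}\big(e^{i(2j-1)\theta}\big)_{j=1}^d .
$$

For a large parameter $\Omega$, consider

$$
\dot x=(\Omega J-I)x+g(u),\qquad y=Cx=\sqrt2\operatorname{Re}\sum_jx_j .
$$

The two-input system has $u\in\mathbb C$ and $g(re^{i\theta})=r\,b(\theta)$. It is homogeneous because $b(\theta+\pi)=-b(\theta)$. The single-input system has $u\in\mathbb R$ and $g(u)=u\,b(\arctan u)$.

Both nonlinearities are globally Lipschitz, and both have $K=\operatorname{conv}\{b(\theta):\theta\in\mathbb R\}$.

Write $\operatorname{avg}$ for an average over $[0,2\pi]$. Orthogonality of distinct harmonics gives

$$
\operatorname{avg}_\theta\langle b(\theta),x\rangle^2=\frac{|x|^2}{q},\qquad \operatorname{avg}_t\,(Ce^{Jt}x)^2=|x|^2. \tag{6}
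$$

In particular, $K$ spans $\mathbb R^q$. In all limits below, $q$ is fixed and $\Omega\to\infty$.

### B. Proof of Theorem 3

*Step 1: Smooth the directional gain.* The function $\theta\mapsto\langle b(\theta),x\rangle^{p/2}$ is a trigonometric polynomial with at most $p(q-1)+1\le pq$ Fourier coefficients. Cauchy–Schwarz and Parseval's identity give

$$
h(x)\le\tilde h(x):=\big(pq\operatorname{avg}_\theta\langle b(\theta),x\rangle^p\big)^{1/p}.
$$

The function $\tilde h^2$ is $C^1$ and homogeneous of degree two.

*Step 2: Average along the rotation.* For fixed $\theta$ and $x$, there are phases $\vartheta_j$ such that

$$
\langle b(\theta),e^{Jt}x\rangle=d^{-1/2}\sum_j|x_j|\cos(n_jt+\vartheta_j).
$$

An integer relation $\sum_jk_jn_j=0$ with all $|k_j|\le p$ is trivial, because its first nonzero coefficient would be divisible by $p+1$. The $p$th moment in $t$ therefore equals the $p$th moment with independent uniform phases.

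For a uniform phase, odd moments of the cosine vanish and

$$
\mathbb E\cos^{2l}=\frac{(2l-1)!!}{2^l\,l!}\le\frac{(2l-1)!!}{2^l}.
$$

The right side is the corresponding moment of a Gaussian with variance $1/2$. Comparing term by term gives

$$
\operatorname{avg}_t\langle b(\theta),e^{Jt}x\rangle^p\le(p-1)!!\,\big(|x|^2/q\big)^{p/2}.
$$

Averaging over $\theta$ and applying Jensen's inequality yields

$$
\operatorname{avg}_t\,\tilde h(e^{Jt}x)^2\le\frac{M_q}{q}|x|^2. \tag{7}
$$

*Step 3: Build a nonquadratic storage function.* Let $\gamma_0=(1+\varepsilon)\sqrt{M_q/q}$ and put

$$
Z(x)=(Cx)^2+\gamma_0^{-2}\tilde h(x)^2,\qquad \bar Z(x)=\operatorname{avg}_tZ(e^{Jt}x).
$$

By (6) and (7), $\bar Z(x)\le(2-\delta)|x|^2$, where $\delta=1-(1+\varepsilon)^{-2}>0$. Introduce the usual averaging correction:

$$
\psi(x)=\int_0^{2\pi}\Big(1-\frac t{2\pi}\Big)Z(e^{Jt}x)\,dt,\qquad V(x)=|x|^2+\frac{\psi(x)}\Omega .
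$$

Then $V\ge0$, $V(0)=0$ and $|\nabla\psi(x)|=O(|x|)$. Integration by parts gives $\langle\nabla\psi,Jx\rangle=\bar Z-Z$. Since $\langle x,Jx\rangle=0$,

$$
\langle\nabla V,Ax\rangle+(Cx)^2+\frac{h(\nabla V)^2}{4\gamma_0^2}\le-2|x|^2+\bar Z(x)+O\!\left(\frac{|x|^2}{\Omega}\right).
$$

For large $\Omega$, the right side is nonpositive for all $x$. Moreover, every $b\in K$ and real $\sigma$ satisfy

$$
\sigma\langle\nabla V,b\rangle\le\gamma_0^2\sigma^2+\frac{h(\nabla V)^2}{4\gamma_0^2}.
$$

Hence $\dot V+y^2\le\gamma_0^2\sigma^2$ along every trajectory in Definition 2. Integration gives $\|G\|\le\gamma\le\gamma_0$, which is the first claim.

*Step 4: Every cage has large gain.* Average $b(\theta)^\top W^{-1}b(\theta)\le1$ over $\theta$ and use (6). Together with $\operatorname{tr}W\cdot\operatorname{tr}W^{-1}\ge q^2$, this gives

$$
\operatorname{tr}W^{-1}\le q,\qquad \operatorname{tr}W\ge q. \tag{8}
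$$

Put $\omega_k=\Omega n_k$. On the $k$th real coordinate plane, $H$ has the block

$$
\frac{\sqrt2\,(s+1,\ -\omega_k)}{(s+1)^2+\omega_k^2}.
$$

At $s=i\omega_j$, this block tends to $(1,i)/\sqrt2$ if $j=k$ and to zero otherwise. Consequently

$$
S_\Omega:=\frac1d\sum_j\operatorname{Re}\big(H(i\omega_j)^*H(i\omega_j)\big)\longrightarrow \frac Iq .
$$

By (8), every cage satisfies $\Gamma(W)^2\ge\operatorname{tr}(S_\Omega W)\ge q\,\lambda_{\min}(S_\Omega)$, and the last quantity tends to one. Lemma 2 gives the second claim.

*Step 5: Every cage has large Hankel singular values.* The observability Gramian satisfies $x^\top Qx=\int_0^\infty e^{-2t}(Ce^{\Omega Jt}x)^2dt$, so $Q\to I/2$ by (6). The controllability Gramian $P$ of $HW^{1/2}$ satisfies

$$
2P=\int_0^\infty2e^{-2t}\,e^{\Omega Jt}W(e^{\Omega Jt})^\top dt .
$$

This is an average of orthogonal conjugates of $W$. Convexity of the trace of the inverse, together with (8), gives $\operatorname{tr}\big((2P)^{-1}\big)\le q$.

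With eigenvalues in decreasing order, it follows that $\lambda_{r+1}(2P)\ge(q-r)/q$. Therefore

$$
\nu_{r+1}^2=\lambda_{r+1}(PQ)\ge\lambda_{\min}(Q)\,\frac{q-r}{2q}.
$$

For large $\Omega$, Lemma 2 gives the third claim. ∎

**Takeaway.** The system can push in only one direction $b(\theta)$ at a time. The drift rotates the state so that, on average, even the best available direction is poorly aligned with it. An ellipsoid containing all these directions also admits combinations of them that stay aligned, and the surrogate gain includes their effect.

## V. Conclusion

Relative to the envelope gain, optimizing the cage reduces the worst-case loss of the GSVD surrogate from $\sqrt{q(4^q-1)/3}$ to at most $\min\{\sqrt\mu,\Lambda_q\}$. At $q=25$, the first factor is about $10^8$ and the second is at most $5$. The optimized cage can be used directly in (1). It lowers the first term without removing it, and it need not minimize the Hankel tail.

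The remaining loss cannot be removed by choosing a different calibrated lift. The factor $\sqrt{q/(2\ln q)}$ is asymptotically sharp, and the factor $\sqrt\mu$ is sharp for every $\mu$. On the examples given here, a tighter gain bound must use more information about the lifted input than its Euclidean norm.

## Appendix: Parallel Copies of an Arbitrary Unit (Proof of Theorem 4)

By observability, the entries of $e(s)=c(sI-A_0)^{-1}$ are linearly independent. A change of state coordinates affects neither $\gamma$ nor $\Gamma_{\rm opt}$, so by Lemma 3 we may assume (2).

Regard the state of the $n$ copies as a matrix in $\mathbb R^{\mu\times n}$, vectorized when necessary, and put $q=\mu n$. We construct $K$ with $\Gamma_{\rm opt}\ge1-o(1)$ and $\gamma\le(1+o(1))/\sqrt\mu$.

*Step 1: Choose the actuation directions.* Fix $\delta\in(0,1)$. Draw $n^3$ matrices $b_l\in\mathbb R^{\mu\times n}$ with independent uniform entries $\pm q^{-1/2}$. Let $r_{lj}\in\mathbb R^n$ be row $j$ of $\sqrt\mu\,b_l$, which is a unit vector. With probability tending to one as $n\to\infty$,

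$$
|\langle r_{lj},r_{l'j'}\rangle|\le\delta\ \ \text{for }(l,j)\ne(l',j'),\qquad \Sigma:=\frac q{n^3}\sum_l\operatorname{vec}(b_l)\operatorname{vec}(b_l)^\top\succeq(1-\delta)I. \tag{9}
$$

Indeed, Hoeffding's inequality bounds the failure probability of the first condition by $2\mu^2n^6e^{-\delta^2n/2}$. The second follows from $\mathbb E\|\Sigma-I\|_F^2\le q^2/n^3=\mu^2/n$.

Fix a realization satisfying (9). Set $K=\operatorname{conv}\{\pm b_l\}$, which spans $\mathbb R^q$, and realize it with two inputs as in Section II.

*Step 2: Bound every cage from below.* Averaging the cage inequalities over $l$ gives $\operatorname{tr}(\Sigma W^{-1})\le q$. Hence $\operatorname{tr}W^{-1}\le q/(1-\delta)$ and $\operatorname{tr}W\ge(1-\delta)q$. Since $H=I_n\otimes e$, equation (2) gives

$$
\Gamma(W)^2\ge\frac1n\int\operatorname{tr}(HWH^*)\,d\rho=\frac{\operatorname{tr}W}{\mu n}\ge1-\delta. \tag{10}
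$$

*Step 3: Truncate the memory.* Let $k(\tau)=ce^{A_0\tau}$. For $\eta\in L^2([0,\infty);\mathbb R^n)$, put $\eta_l(t)=(\langle r_{lj},\eta(t)\rangle)_{j=1}^\mu$. Then

$$
\sqrt\mu\,\langle b_l,\zeta_\eta(t)\rangle=\int_0^\infty k(\tau)\eta_l(t+\tau)\,d\tau .
$$

Let $\mathcal T\eta_l(t)$ be the same integral over $[0,L]$, and put $\tau_L=\int_L^\infty|k|$. By (2), the $L^2$ operator norm of $\mathcal T$ is at most $1+\tau_L$. Since $|\eta_l(t)|\le\sqrt\mu\,|\eta(t)|$ for all $l$, Young's inequality gives

$$
\sqrt\mu\,\|h(\zeta_\eta)\|_2\le\Big\|\max_l|\mathcal T\eta_l|\Big\|_2+\sqrt\mu\,\tau_L\|\eta\|_2. \tag{11}
$$

*Step 4: Estimate one time window.* Fix positive integers $R$ and $N\le n^3$. Let $I$ be an interval of length at most $RL$, and let $I^+=I+[0,L]$. Put

$$
Y=\int_{I^+}|\eta|^2,\qquad E_l=\int_{I^+}|\eta_l|^2 .
$$

By (9), the Gram matrix of any $N\mu$ of the vectors $r_{lj}$ has norm at most $1+N\mu\delta$. The $N$ largest values $E_l$ therefore sum to at most $(1+N\mu\delta)Y$. Each remaining value is at most $(1+N\mu\delta)Y/N$.

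For the $N$ largest values, use $\int_I|\mathcal T\eta_l|^2\le(1+\tau_L)^2E_l$. For the others, use the pointwise bound $|\mathcal T\eta_l(t)|^2\le\|k\|_2^2E_l$ on $I$. Together these give

$$
\int_I\max_l|\mathcal T\eta_l|^2\le(1+N\mu\delta)\left((1+\tau_L)^2+\frac{RL\|k\|_2^2}{N}\right)Y. \tag{12}
$$

*Step 5: Sum over windows.* For $j\in\{1,\dots,R\}$, cut $[0,\infty)$ at the points $jL,(j+R)L,(j+2R)L,\dots$. The extensions $I^+\setminus I$ belonging to different values of $j$ are disjoint up to endpoints. Hence some $j$ satisfies

$$
\sum_I\int_{I^+}|\eta|^2\le(1+1/R)\|\eta\|_2^2 .
$$

Combining this with (11), (12) and Lemma 1 yields

$$
\sqrt\mu\,\gamma\le\left[\Big(1+\frac1R\Big)(1+N\mu\delta)\Big((1+\tau_L)^2+\frac{RL\|k\|_2^2}{N}\Big)\right]^{1/2}+\sqrt\mu\,\tau_L .
$$

Choose $L$ and $R$ large, then $N$ large, and then $\delta$ small. The right side becomes arbitrarily close to one, and the construction works for all sufficiently large $n$.

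By Lemma 1, $\|G\|=\gamma$, which is positive because $K$ spans and $H\ne0$. Equation (10) and Lemma 2 complete the proof. ∎
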